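# Nearly Root-$n$ Gradient-Free Optimization of Nonsmooth Subanalytic Losses by Averaging Across Iterations

Claude

*Autonomous unpublished manuscript*

***Abstract*—The fast convergence rates known for stochastic approximation (SA) from noisy loss measurements rely on smoothness at the minimizer. On a simple family of losses with a kink, the usual recursions and their higher order variants, with power-law perturbation sizes, cannot beat an error of order $n^{-1/4}$ after $n$ measurements. This paper shows that a signed average across iterations removes that limit. For every strongly convex subanalytic loss and almost every linear tilt of it, random-directions SA followed by an average of sufficiently high order is asymptotically normal and centered at the minimizer. Its rate is $n^{-1/2+\gamma}$, for any chosen $\gamma\in(0,1/6)$. For a strongly convex $C^s$ loss, $s\ge4$, with added nondegenerate absolute-value kinks, the same method attains the minimax rate of losses that have no kinks. A second algorithm needs neither convexity nor a tilt. Under i.i.d. noise with an exponential moment, it has mean-square error $O(n^{-1+\varepsilon})$ for every Lipschitz subanalytic loss with a unique minimizer on a ball. The results for subanalytic losses are asymptotic for each fixed loss and are not uniform over the class.**

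***Index Terms*—Asymptotic normality, convergence rate, extrapolation, Kiefer–Wolfowitz algorithm, nonsmooth optimization, stochastic approximation, subanalytic function.**

## I. Introduction

Many systems can be operated or simulated at a chosen parameter value but cannot be differentiated. One must then locate the minimizer $\theta^*$ of a loss $L\colon R^p\to R$ from noisy measurements of $L$. Such losses often contain thresholds, absolute deviations, or worst-case terms, and these create kinks. A minimizer on a kink is not an accident. For example,

$$L(\theta)=\tfrac12|\theta|^2+|\theta^{(1)}|-v\theta^{(1)} \tag{1.1}$$

is minimized on its kink for every $|v|<1$. Here $\theta^{(1)}$ denotes the first coordinate.

The standard methods are stochastic approximation (SA) recursions

$$\theta_{k+1}=\theta_k-a_kg_k, \tag{1.2}$$

where $g_k$ is formed from measurements at a distance of order $c_k$ from $\theta_k$ [17], [25]. Chin [6] compared the finite-difference (FDSA), random-directions (RDSA), and simultaneous-perturbation (SPSA) forms. For smooth losses, all three have the best rate $k^{-1/3}$. He found that averaging within an iteration leaves the optimal mean-square error (m.s.e.) unchanged, and noted that the error distribution under averaging across iterations was unknown.

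Faster rates have come from more derivatives. For a strongly convex loss with $s$ derivatives, the difference schemes of Fabian [13] and Polyak and Tsybakov [23] give an error of order $n^{-(s-1)/(2s)}$ after $n$ measurements. This rate is minimax [2], [23], and recent work determines its dependence on $p$ [27], [28].

None of this applies at a kink. Convex bandit algorithms [1] give a loss error of order $n^{-1/2}$ up to logarithms. On a ridge such as (1.1) with $p\ge2$, that yields only $n^{-1/4}$ for the parameter. Without convexity, partition methods [4] guarantee a loss error of order $n^{-1/(2+D)}$ up to logarithms. Here $D$ is the near-optimality dimension, which is positive on such a ridge.

The purpose of this paper is to show that, for the nonsmooth losses built from analytic pieces, the exponent is essentially $1/2$. Higher order schemes extrapolate the gradient approximation at a fixed $\theta$, and this fails at a kink. I extrapolate the point at which the recursion settles, viewed as a function of the perturbation size. That function can be regular even when $L$ is not.

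The algorithm is an ordinary two-measurement RDSA. Let $d_k$ be the first $p$ coordinates of a point drawn uniformly from the sphere of radius $\rho=\sqrt{p+6}$ in $R^{p+6}$. Then $Ed_kd_k^T=I$, and $d_k$ has density $f_d(x)\propto(\rho^2-|x|^2)_+^2$. Stage $j\ge0$ consists of the iterations $2^j\le k<2^{j+1}$ and uses the gains $a_j=a_02^{-\alpha j}$ and $c_j=c_02^{-\gamma j}$, with $a_0,c_0>0$:

$$g_k=\frac{d_k}{2c_j}\big[L(\theta_k+c_jd_k)-L(\theta_k-c_jd_k)+\eta_k\big],\qquad \theta_{k+1}=\Pi_B(\theta_k-a_jg_k). \tag{1.3}$$

Here $\eta_k$ is the difference of the two measurement noises, and $\Pi_B$ is the projection onto a closed ball $B$ containing $\theta_1$.

For $j\ge1$, let $\bar\theta_j$ be the mean of the iterates in the second half of stage $j$. Given a polynomial $W(z)=\sum_iw_iz^i$ with $W(1)=1$, the estimate is the running average

$$\hat\theta_j=\sum_iw_i\bar\theta_{j-i}. \tag{1.4}$$

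It uses $n\asymp2^j$ measurements. Some weights are negative. The average is not fed back into (1.3), so it differs from the gradient averaging mentioned in [6].

A function is called *subanalytic* here if its graph over each closed ball of its domain is a bounded subanalytic set [5]. The class includes all continuous functions built from real-analytic ones by sums, products, maxima, minima, absolute values, positive rational powers of nonnegative terms, and composition. The results are as follows.

1) For a strongly convex subanalytic loss with almost any linear tilt, and a minimizer interior to $B$, a suitable average (1.4) has a centered normal limit at rate $n^{-1/2+\gamma}$ (Theorems 1 and 2). Weights that do not depend on the loss cost one logarithm.

2) No recursion (1.2) with a linear gradient approximation and power-law $c_k$ beats $n^{-1/4}$ on translates of (1.1), except for at most one value of $v$ (Proposition 1). With (1.4), nondegenerate absolute-value kinks do not change the minimax exponent for $s\ge4$ (Proposition 2).

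3) A second algorithm has m.s.e. $O(n^{-1+\varepsilon})$ for every Lipschitz subanalytic loss with a unique minimizer on $B$, convex or not, under i.i.d. noise with an exponential moment (Theorem 3).

To my knowledge, no comparable rate from loss measurements alone was known for these classes. Several ingredients are borrowed. Iterate averaging is due to Ruppert and Polyak (see [22]), and weighted forms for smooth gradient-free problems appear in [10] and [18]. Extrapolation was applied to SA in [15]. The closest idea is that of Bach [3], who extrapolates the minimizers of a smoothed polyhedral objective in a deterministic setting with known structure. Genericity under linear tilts is the viewpoint of [12]. Asymptotic normality at kinks is known when subgradients are measured [9].

Section II gives the conditions and the error distribution, Section III compares accuracy with and without averaging, Section IV treats nonconvex losses, and Section V concludes.

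## II. Convergence Conditions and Distribution of the Estimation Error

### A. Conditions

The function $\varphi(x)=\frac16(\rho^2-|x|^2)f_d(x)$ is a radial $C^2$ probability density with $\nabla\varphi=-xf_d$. For a locally Lipschitz $L$, put $L_c(\theta)=\int L(\theta+cx)\varphi(x)\,dx$. Integration by parts gives the familiar smoothing identity (cf. [14])

$$c^{-1}E[d_kL(\theta+cd_k)]=-c^{-1}\!\int L(\theta+cx)\nabla\varphi(x)\,dx=\nabla L_c(\theta). \tag{2.1}$$

If $L$ is $\mu$-strongly convex, so is $L_c$. Let $\theta(c)$ be the minimizer of $L_c$, and let $H(c)=\nabla^2L_c(\theta(c))$. Write $\mathcal F_k$ for the history before iteration $k$. The conditions are:

C1: $0<\gamma<1/6$ and $1/2+3\gamma<\alpha<1$.

C2: $d_k$ is independent of $\mathcal F_k$. Given $\mathcal F_k$ and $d_k$, the noise $\eta_k$ has mean zero, variance $\sigma^2$, and a uniformly bounded fourth moment.

C3: $L$ is finite and $\mu$-strongly convex on $R^p$, and $\theta^*$ is interior to $B$.

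C4: Let $\beta=1/(2\gamma)-1$. There are a finite set $Q$ of positive rationals, vector-valued polynomials $P_q$, and a matrix $A$ such that, as $c\to0$,

$$\theta(c)=\theta^*+\sum_{q\in Q}c^qP_q(\log c)+o(c^\beta),\qquad H(c)^{-1}\to A.$$

Condition C4 is verified in Sections II-C and III-B.

For $m\ge1$, let $Q_m=\{1/m!,2/m!,\ldots,m\}$. Let $\mathcal E_m$ be the span of the sequences $j\mapsto j^l2^{-\gamma qj}$ with $q\in Q_m$ and $0\le l<m$. These spaces increase with $m$ and are invariant under shifts. Define

$$W_m(z)=\prod_{q\in Q_m}\left(\frac{2^{\gamma q}-z}{2^{\gamma q}-1}\right)^m.$$

If $W$ has a zero of order greater than $l$ at $2^{\gamma q}$, then

$$\sum_iw_i(j-i)^l2^{-\gamma q(j-i)}=0. \tag{2.2}$$

In particular, the weights of $W_m$ annihilate $\mathcal E_m$.

Let $m(j)$ be the largest $m$ for which $\deg W_m\le j/2$ and the coefficients of $W_m$ satisfy $\sum_i|w_i|2^{i/2}\le j$. It is defined for all large $j$, tends to infinity, and depends only on $j$ and $\gamma$.

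### B. Asymptotic Normality of $\hat\theta_j$

*Theorem 1:* Assume C1–C4.

(i) Let $W(1)=1$, and let $W$ have a zero of order greater than $\deg P_q$ at $2^{\gamma q}$ for each $q\in Q$. This holds for $W=W_m$ with any sufficiently large $m$. Then

$$2^{(1/2-\gamma)j}(\hat\theta_j-\theta^*)\xrightarrow{\rm dist}N(0,\Sigma),\qquad \Sigma=\frac{\sigma^2}{2c_0^2}\Big(\sum_iw_i^22^{(1-2\gamma)i}\Big)A^2,$$

and $2^{(1-2\gamma)j}E|\hat\theta_j-\theta^*|^2\to\operatorname{tr}\Sigma$.

(ii) If $\hat\theta_j$ is computed with $W_{m(j)}$, then $E|\hat\theta_j-\theta^*|^2=O(n^{-1+2\gamma}\log^2n)$.

The proof uses a linearization that needs no smoothness of $L$. Below, $C$ denotes constants independent of $j$ and $k$, and $\|X\|_2=(E|X|^2)^{1/2}$.

*Lemma 1:* Assume C1–C3. Let $I_j$ be the second half of stage $j$, and let $M=|I_j|=2^{j-1}$. Then

$$\bar\theta_j=\theta(c_j)-\frac{H(c_j)^{-1}}{2c_jM}\sum_{k\in I_j}d_k\eta_k+r_j,\qquad \|r_j\|_2=o(2^{-(1/2-\gamma)j}). \tag{2.3}$$

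The bound depends on $L$ only through $\mu$, its Lipschitz constant near $B$, and the distance from $\theta^*$ to $\partial B$.

*Proof:* Write $a,c,H$ for $a_j,c_j,H(c_j)$, and put $e_k=\theta_k-\theta(c)$. Jensen's inequality gives

$$L(\theta(c))\le L_c(\theta(c))\le L_c(\theta^*)\le L(\theta^*)+Cc.$$

Hence $\theta(c)\to\theta^*$. For large $j$, the point $\theta(c)$ lies in $B$ at a distance of at least some $\delta_0>0$ from $\partial B$.

Since $L$ is Lipschitz near $B$, we can write $g_k=d_k\eta_k/(2c)+\zeta_k$ with $|\zeta_k|\le C$. By C2 and (2.1),

$$E[g_k\mid\mathcal F_k]=\nabla L_c(\theta_k),\qquad E[|g_k|^4\mid\mathcal F_k]\le Cc^{-4}.$$

Use $|e_{k+1}|\le|e_k-ag_k|$, expand the fourth power, and apply strong convexity:

$$\begin{aligned}E[|e_{k+1}|^4\mid\mathcal F_k]&\le(1-4\mu a)|e_k|^4+C\big(a^2c^{-2}|e_k|^2+a^4c^{-4}\big)\\&\le(1-3\mu a)|e_k|^4+Ca^3c^{-4}.\end{aligned}$$

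The iterates are bounded and $aM\asymp2^{(1-\alpha)j}$. Therefore, for $k\in I_j$ and for $k=2^{j+1}$,

$$E|e_k|^4\le C\big(e^{-3\mu aM}+a^2c^{-4}\big)\le Ca^2c^{-4}. \tag{2.4}$$

Placing one derivative on $L$ and two on $\varphi$ shows that the third derivatives of $L_c$ are $O(c^{-2})$ on $B$. Thus $\nabla L_c(\theta_k)-He_k=O(c^{-2}|e_k|^2)$. By (2.4), its $L^2$ norm is $O(ac^{-4})$.

Next write $e_{k+1}=e_k-ag_k+\delta_k$, where $\delta_k$ is the projection term. We have $|\delta_k|\le a|g_k|$, and $\delta_k=0$ unless $|e_k|+a|g_k|\ge\delta_0$. Hence

$$|\delta_k|/a\le C|g_k|\big(|e_k|^2+a|g_k|\big),$$

whose $L^2$ norm is $O(ac^{-3})$.

Summing the recursion over $I_j$ gives

$$H(\bar\theta_j-\theta(c))=-\frac1{2cM}\sum_{I_j}d_k\eta_k+\frac{e_{\min I_j}-e_{2^{j+1}}}{aM}-\frac1M\sum_{I_j}\big(\zeta_k-E[\zeta_k\mid\mathcal F_k]\big)+r',$$

with $\|r'\|_2=O(ac^{-4})$. Relative to $1/(c\sqrt M)$, the last three terms have $L^2$ norms $O((aM)^{-1/2})$, $O(c)$, and $O(a\sqrt M c^{-3})$. All three tend to zero by C1. Finally, $\|H^{-1}\|\le1/\mu$. □

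*Proof of Theorem 1:* We have $c_j^\beta\asymp2^{-(1/2-\gamma)j}$. By C4,

$$\theta(c_j)=\theta^*+b(j)+o(2^{-(1/2-\gamma)j}),$$

where $b(j)$ is a finite sum of terms of the form treated in (2.2).

In (i), the weights annihilate $b$. By Lemma 1, the normalized error therefore equals, up to $o(1)$ in $L^2$,

$$-2^{(1/2-\gamma)j}\sum_i\frac{w_iH(c_{j-i})^{-1}}{2c_{j-i}|I_{j-i}|}\sum_{k\in I_{j-i}}d_k\eta_k.$$

This is a sum of martingale differences over disjoint blocks. Its conditional covariance is deterministic and tends to $\Sigma$. The fourth moments in C2 give Lyapunov's condition, so the martingale central limit theorem applies. The same covariance calculation gives the m.s.e.

In (ii), each coordinate of $b$ lies in $\mathcal E_{m(j)}$ for large $j$. Hence

$$\|\hat\theta_j-\theta^*\|_2\le C\sum_i|w_i|2^{-(1/2-\gamma)(j-i)}\le Cj\,2^{-(1/2-\gamma)j}.\qquad\square$$

### C. Subanalytic Losses

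*Theorem 2:* Let $L$ be strongly convex and subanalytic on $R^p$, and let $\theta^*(v)$ minimize $L(\theta)-v^T\theta$. For Lebesgue-almost every $v$, this tilted loss satisfies C4 for every $\gamma\in(0,1/6)$, with $A=D\theta^*(v)$.

Under C1 and C2, Theorem 1 thus applies to almost every tilt whose minimizer is interior to $B$. As (1.1) shows, these tilts can include an open set on which the minimizer lies on a kink.

The proof uses the following published facts. "Definable" refers to the o-minimal structure $R_{\rm an,exp}$, which contains the globally subanalytic sets and the logarithm.

F1: A globally subanalytic set can be partitioned into finitely many analytic cells on which a given globally subanalytic function is analytic. Definable maps do not increase dimension. A definable subset of $R^p$ of dimension less than $p$ is null. So is one whose fibers over a coordinate subspace all have empty interior, and it too has dimension less than $p$ [11].

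F2: A parametric integral of a globally subanalytic function is a polynomial in globally subanalytic functions of the parameters and logarithms of positive such functions [7], [8].

F3 (Puiseux's theorem with parameters): Let $h(c,w)$ be globally subanalytic on $(0,1)\times\Omega$, with $\Omega$ open. There is a relatively closed, globally subanalytic set $Z\subset\Omega$ of lower dimension with the following property. Near $(0,w_0)$, for each $w_0\notin Z$, either $h\equiv0$ or $h=c^q\tilde h(c^{1/N},w)$, where $q$ is rational, $N$ is an integer, and $\tilde h$ is analytic and nonvanishing [19], [20]. The case of no parameter $w$ is included.

*Lemma 2:* Let $\Phi(c,w)$, $(c,w)\in(0,1)\times\Omega$, be a parametric integral as in F2. Suppose it has a finite limit $\Phi_0(w)$ as $c\to0$ for every $w$. Then $\Phi_0$ is definable. Outside a set $Z$ as in F3, $\Phi_0$ is analytic, and locally

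$$\Phi(c,w)=\Phi_0(w)+\sum_{l=0}^{K}\tau(\log c)^l\,\Psi_l(\tau,w),\qquad\tau=c^{1/N}, \tag{2.5}$$

with each $\Psi_l$ analytic near $(0,w_0)$.

*Proof:* Limits of definable families are definable. Apply F3 to the finitely many functions supplied by F2. Each logarithm becomes $q\log c$ plus an analytic function of $(\tau,w)$. Thus $\Phi$ is a convergent series

$$\sum_{i\ge-i_0}\ \sum_{l=0}^Kb_{il}(w)\,\tau^i(\log c)^l$$

with analytic coefficients. For fixed $w$, the dominant nonzero term is the one with the least $i$ and, for that $i$, the greatest $l$. A finite limit forces $b_{il}=0$ when $i<0$, and also when $i=0<l$. □

*Proof of Theorem 2:* It suffices to consider the tilts for which $\theta^*(v)$ lies in a fixed open ball. By F1, partition that ball into analytic cells on which $L$ is analytic, and fix a cell of dimension $r$. After a permutation of coordinates, the cell is a graph $\chi(y)=(y,\xi(y))$ over an open set $Y\subset R^r$.

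For $w=(y,u)\in Y\times R^{p-r}$, put

$$G(c,w)=\nabla L_c\big(\chi(y)+c(0,u)\big).$$

For small $c$, locally uniformly in $w$, only the values of $L$ on a fixed larger ball enter. By (2.1), $G$ then agrees with a parametric integral as in F2.

Let $h_y$ be the directional derivative of $L$ at $\chi(y)$. It is the support function of the subdifferential $\partial L(\chi(y))$. Subtract the constant $L(\chi(y))$ inside (2.1) and use dominated convergence to get

$$G(c,w)\to G_0(w)=\nabla(h_y*\varphi)(0,u)\in\partial L(\chi(y)). \tag{2.6}$$

The inclusion holds because $G_0$ is an average of gradients of $h_y$. Lemma 2 now applies to $G$, with an exceptional set $Z$ of dimension less than $p$.

*Step 1: almost every relevant tilt is a value of $G_0$.* Every $g=(g',g'')\in\partial L(\chi(y))$ satisfies

$$g'+D\xi(y)^Tg''=\nabla(L\circ\chi)(y), \tag{2.7}$$

since $L\circ\chi-g^T\chi$ is minimized at $y$. Hence $g$ is determined by $y$ and $g''$. Let $K_y\subset R^{p-r}$ be the compact convex set of the possible $g''$.

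The set $\{(y,g''):g''\in\partial K_y\}$ is definable and its fibers have empty interior. By F1, the subgradients that it determines through (2.7) form a null set. Discard these tilts.

For any remaining $v=(v',v'')$ with $\theta^*(v)=\chi(y)$, we have $v\in\partial L(\chi(y))$ and $v''\in\operatorname{int}K_y$. By Jensen's inequality,

$$(h_y*\varphi)(0,u)-v''\cdot u\ \ge\ \max_{g''\in K_y}(g''-v'')\cdot u.$$

The left side is therefore coercive in $u$ and has a minimizer. There the last $p-r$ coordinates of $G_0(y,u)$ equal $v''$. By (2.6) and (2.7), $G_0(y,u)=v$.

*Step 2: almost every such tilt is a regular value.* Discard the null set $G_0(Z)$. Discard also the critical values of the analytic map $G_0$ off $Z$, which are null by Sard's theorem. Each remaining tilt is $v=G_0(w_0)$, where $w_0\notin Z$ and $DG_0(w_0)$ is invertible.

*Step 3: the expansion.* Put $z_l(c)=\tau(\log c)^l$ for $0\le l\le K$, so that $z(c)\to0$. By (2.5), the equation $G(c,w)=\tilde v$ reads

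$$G_0(w)+\sum_lz_l\Psi_l(z_0,w)=\tilde v.$$

Treat the $z_l$ as independent variables. The implicit function theorem gives a solution $w=(y,u)$ that is analytic in $(z,\tilde v)$ near $(0,v)$. Then

$$\Theta(z,\tilde v)=\chi(y)+z_0^N(0,u)$$

is analytic, and $\nabla L_c(\Theta(z(c),\tilde v))=\tilde v$. By strong convexity, $\Theta(z(c),\tilde v)$ is the minimizer of the smoothed tilted loss. By (2.6), $\Theta(0,\tilde v)=\theta^*(\tilde v)$.

Expand $\Theta(\cdot,v)$ to degree $I=\lceil N\beta\rceil$. The remainder is $O((\tau|\log c|^K)^{I+1})=o(c^\beta)$, which gives the first part of C4. Differentiating in $\tilde v$ gives

$$H(c)^{-1}=D_{\tilde v}\Theta(z(c),v)\to D\theta^*(v).\qquad\square$$

## III. Relative Accuracy With and Without Averaging

### A. Recursions Without Averaging

Consider (1.2) with a general linear gradient approximation

$$g_k=c_k^{-1}\sum_{i=1}^r\psi_{ki}\big[L(\theta_k+c_kd_{ki})+\epsilon_{ki}\big]. \tag{3.1}$$

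The vectors $(\psi_{ki},d_{ki})_{i\le r}$ are i.i.d. across iterations and have finite moments of all orders. They satisfy $E\sum_i\psi_{ki}=0$ and $E\sum_i\psi_{ki}d_{ki}^T=I$. This covers FDSA, Bernoulli SPSA, normal and spherical RDSA, and the higher order schemes of [13] and [23].

*Proposition 1:* Let $p\ge2$ and $c_k=c_0k^{-\gamma}$ with $\gamma>0$. Let the starting point be fixed, and let the gains $a_k\ge0$ be deterministic with $\sum a_k=\infty$. Let the $\epsilon_{ki}$ be i.i.d. $N(0,1)$, independent of the perturbations. For $|v|<1$ and $|t|\le1$, consider

$$L(\theta)=\tfrac12|\theta-t\mathbf e_2|^2+|\theta^{(1)}|-v\theta^{(1)},$$

whose minimizer is $t\mathbf e_2$, with $\mathbf e_2$ the second coordinate vector. Let $R_k$ be the m.s.e. of $\theta_k$, averaged uniformly over $t$. Then $\limsup_k k^{1/2}R_k>0$ for all $v$ with at most one exception.

*Proof:* The moment assumptions make every $R_k$ finite. Suppose $R_k=o(k^{-1/2})$.

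First let $\gamma\ge1/4$. A measurement at $x$ carries Fisher information $(x^{(2)}-t)^2$ about $t$. Under the prior density $\cos^2(\pi t/2)$, the expected information available to $\theta_k$ is at most

$$C\sum_{i<k}(R_i+c_i^2)=O(k^{1/2}).$$

The van Trees inequality [16] gives $R_k\ge C^{-1}k^{-1/2}$, a contradiction.

Now let $\gamma<1/4$. The function $S_0(u)=E\sum_i\psi_{ki}^{(1)}|u+d_{ki}^{(1)}|$ is Lipschitz, and

$$E[g_k^{(1)}\mid\theta_k]=\theta_k^{(1)}+S_0(\theta_k^{(1)}/c_k)-v+O(c_k).$$

Let $m_k$ be $E\theta_k^{(1)}$ averaged over $t$. Since $R_k^{1/2}/c_k\to0$,

$$m_{k+1}=m_k-a_k\big(S_0(0)-v+o(1)\big).$$

Unless $v=S_0(0)$, this forces $|m_k|\to\infty$, again a contradiction. □

### B. Losses With Finitely Many Derivatives

*Proposition 2:* Let $s\ge4$ be an integer, let $\gamma=1/(2s)$, and assume C1–C3. Suppose that near $\theta^*$

$$L(\theta)=f(\theta)+\sum_{i=1}^r\kappa_i|b_i^T(\theta-\theta^*)|.$$

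Here $f\in C^s$, $\kappa_i>0$, and the $b_i$ are linearly independent unit vectors, with $0\le r\le p$. Assume the nondegeneracy condition

$$\nabla f(\theta^*)=-\sum_i\kappa_it_ib_i,\qquad|t_i|<1.$$

Then Theorem 1(i) applies with

$$W(z)=\prod_{q=1}^{s-1}\frac{2^{\gamma q}-z}{2^{\gamma q}-1},$$

and $E|\hat\theta_j-\theta^*|^2=O(n^{-(s-1)/s})$. This bound is uniform over any class in which the following are controlled: the constants in Lemma 1, the radius of the neighborhood, the $C^s$ norm of $f$ there, $\kappa_i$, $1/\kappa_i$, $1/(1-|t_i|)$, and the inverse Gram matrix of the $b_i$.

*Proof:* Let $U$ be the orthogonal complement of the $b_i$. Write $\theta=\theta^*+y+cu$ with $y\in U$ and $u\in U^\perp$. The function

$$S(t)=\int\operatorname{sign}(t+x^{(1)})\varphi(x)\,dx$$

is a smooth increasing diffeomorphism from $(-\rho,\rho)$ onto $(-1,1)$. By rotation invariance of $\varphi$,

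$$\nabla L_c(\theta)=\int\nabla f(\theta^*+y+cu+cx)\varphi(x)\,dx+\sum_i\kappa_iS(b_i^Tu)\,b_i.$$

The right side is $C^{s-1}$ in $(c,y,u)$ across $c=0$. It vanishes at $(0,0,u_0)$, where $S(b_i^Tu_0)=t_i$. Its derivative in $(y,u)$ at that point is

$$(\dot y,\dot u)\mapsto\nabla^2f(\theta^*)\dot y+\sum_i\kappa_iS'(b_i^Tu_0)(b_i^T\dot u)\,b_i.$$

Since $L=f$ on $\theta^*+U$ near $\theta^*$, the Hessian of $f$ is at least $\mu$ on $U$. If the image vanishes, projection onto $U$ gives $\dot y=0$, and then $\dot u=0$. So the derivative is invertible.

By the implicit function theorem, the solution of $\nabla L_c(\theta)=v$ is $C^{s-1}$ in $(c,v)$ near $(0,0)$. Taylor's theorem gives C4 with $Q=\{1,\ldots,s-1\}$ and constant $P_q$. Differentiation in $v$ gives the convergence of $H(c)^{-1}$.

The listed quantities bound the inverse derivative and the $C^{s-1}$ norm of the equation on a fixed neighborhood. They therefore bound the $C^{s-1}$ norm of $\theta(c)$ on a fixed interval. The Taylor remainder is then $O(c^{s-1})$ uniformly, and (2.2) and (2.3) give the uniform m.s.e. □

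Under Gaussian noise, the exponent $(s-1)/s$ is already minimax when $r=0$ [2], [23]. The kinks thus cost nothing in the exponent, although the algorithm does not know their number, directions, or locations. The family in Proposition 1 satisfies Proposition 2 for every $s$, uniformly in $t$, when $B$ contains its minimizers in the interior. On that family, averaging improves the m.s.e. from at best order $n^{-1/2}$ to $O(n^{-1+1/s})$.

### C. Practical Considerations

The average needs no additional measurements and stores only $1+\deg W$ vectors. Its weights are large, however. Even for $s=4$, $\sum_i|w_i|$ is about 2000, and the universal weights $W_{m(j)}$ become effective extremely slowly. The results concern exponents and limit laws, and no finite-sample advantage is claimed.

The proofs use identity (2.1). They do not cover FDSA or Bernoulli SPSA, whose mean directions need not be gradients.

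## IV. Losses That Are Not Convex

Strong convexity and the exceptional set of tilts can both be removed. The recursion (1.3) is replaced by an exponentially weighted mean of random points, as in Pincus [21]. The fixed weights are replaced by a rational extrapolation of Padé type (see [24]).

*Theorem 3:* For every $\varepsilon\in(0,1)$ and every closed ball $B\subset R^p$, there is an algorithm, depending only on $\varepsilon$ and $B$, with the following property. Let $L\colon B\to R$ be Lipschitz and subanalytic with a unique minimizer $\theta^*$. Let the measurement noises be i.i.d., independent of the design, with mean zero and a moment generating function that is finite near zero. Then the estimate $\hat\theta\in B$ based on $n$ measurements satisfies

$$E|\hat\theta-\theta^*|^2=O(n^{-1+\varepsilon}).$$

The implied constant depends on $L$ and on the noise law.

*Proof:* Put $\gamma=\varepsilon/(2p+3)$, $\lambda_j=2^{\gamma j}$, and $L^*=L(\theta^*)$. Define

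$$Z_\phi(\lambda)=\int_B\phi(x)e^{-\lambda(L(x)-L^*)}dx,\qquad X(\lambda)=\frac{1}{Z_1(\lambda)}\int_Bx\,e^{-\lambda(L(x)-L^*)}dx.$$

Since $L$ is Lipschitz, $Z_1(\lambda)\ge C^{-1}\lambda^{-p}$ for $\lambda\ge1$.

*Step 1: estimating $X(\lambda_j)$.* In stage $j$, write $\lambda=\lambda_j$, $r=\lceil\lambda^2\rceil$, and $T=\lfloor2^j/r\rfloor$. Draw $T$ independent uniform points $x_t\in B$. Let $\bar y_t$ be the mean of $r$ measurements at $x_t$, and set

$$\tilde X_j=\frac{\sum_tx_te^{-\lambda\bar y_t}}{\sum_te^{-\lambda\bar y_t}}.$$

Up to a common factor, the weights are $\omega_t=e^{-\lambda(L(x_t)-L^*)}U_t$, where $U_t=e^{-\lambda\bar\epsilon_t}$ and $\bar\epsilon_t$ is the mean noise. The factor $U_t$ is independent of $x_t$. Jensen's inequality gives $EU_t\ge1$, and for large $j$,

$$EU_t^2=\big(Ee^{-2\lambda\epsilon/r}\big)^r\le e^{C\lambda^2/r}\le C.$$

Hence $E\omega_t\ge C^{-1}\lambda^{-p}$. Also, $T^{-1}\sum_t\omega_t(x_t-X(\lambda))$ has mean zero and second moment $O(1/T)$.

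By Chebyshev's inequality, $T^{-1}\sum_t\omega_t<E\omega_t/2$ with probability $O(\lambda^{2p}/T)$. On that event the error is at most the diameter of $B$. It follows that

$$E|\tilde X_j-X(\lambda_j)|^2\le C\lambda_j^{2p}/T\le C\,2^{-(1-\varepsilon')j},\qquad\varepsilon'=(2p+2)\gamma<\varepsilon. \tag{4.1}$$

*Step 2: the form of $X(\lambda_j)$.* Fix one coordinate and suppress its index. Let $\phi$ be $1$ or $x-\theta^*$. Expansions of the following kind are classical for analytic $L$ [26].

The function $V_\phi(t)=\int_{\{L-L^*\le t\}}\phi\,dx$ is bounded and tends to zero as $t\to0$. By Lemma 2 without parameters, for any irrational $b>0$ it equals a finite sum of terms $t^q(\log t)^l$, with rational $0<q<b$, plus $O(t^b)$. Because $V_\phi$ is bounded, this remainder estimate holds for all $t>0$.

Substituting into $Z_\phi(\lambda)=\int_0^\infty e^{-u}V_\phi(u/\lambda)\,du$ gives

$$Z_\phi(\lambda)=\sum_{q<b}\lambda^{-q}P_{\phi,q}(\log\lambda)+O(\lambda^{-b}),$$

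a finite sum with polynomial coefficients. Take $b>p+1/(2\gamma)$. The lower bound on $Z_1$ shows that its first nonzero term has an exponent $q_0\le p$. Put $P=P_{1,q_0}$.

The Łojasiewicz inequality [5] gives $|x-\theta^*|\le C(L(x)-L^*)^\kappa$ for some $\kappa>0$. Splitting the integral at $L-L^*=\lambda^{-1/2}$ gives

$$|Z_{x-\theta^*}|\le C\lambda^{-\kappa/2}Z_1+Ce^{-\sqrt\lambda}.$$

So every nonzero term of $Z_{x-\theta^*}$ has an exponent greater than $q_0$. Consequently

$$X(\lambda)-\theta^*=\frac{E_2+O(\lambda^{q_0-b})}{P(\log\lambda)+E_1+O(\lambda^{q_0-b})},$$

where $E_1$ and $E_2$ are finite sums of terms $\lambda^{-q}(\log\lambda)^l$ with rational $q>0$.

Expand the quotient as a geometric series in $E_1/P$, stop when the remainder is $O(\lambda^{-1/(2\gamma)})$, and use a power of $P$ as the common denominator. Let $\mathcal P_m$ denote the polynomials in $j$ of degree less than $m$. We obtain $m_0$, a nonzero $P_0\in\mathcal P_{m_0}$, and $E_0\in\mathcal E_{m_0}$ such that

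$$X(\lambda_j)=\theta^*+\frac{E_0(j)}{P_0(j)}+O(2^{-j/2}). \tag{4.2}$$

*Step 3: extrapolation.* The space $\mathcal P_{2m}\oplus\mathcal E_{2m}$ is the solution space of a linear recurrence of order $h_m=2m+\dim\mathcal E_{2m}$ with nonzero characteristic roots. Its elements are therefore determined by $h_m$ consecutive values.

Let $\|\cdot\|$ be the maximum norm on the window $\{j-h_m+1,\ldots,j\}$, and define

$$\nu_m=\inf\big\{\|PP'-E\|:\ P,P'\in\mathcal P_m,\ \|P\|=\|P'\|=1,\ E\in\mathcal E_{2m}\big\}.$$

Each product $PP'$ is a nonzero element of $\mathcal P_{2m}$, so $\nu_m>0$ by compactness. By shift invariance, $\nu_m$ does not depend on $j$.

After stage $j$, take the largest $m$ with $2^{h_m}\le j$ and $1/\nu_m\le j$. This $m$ tends to infinity with $j$. Until such an $m$ exists, report any point of $B$. Choose $(\vartheta,P,E)$ to minimize

$$\|P\cdot(\tilde X-\vartheta)-E\|$$

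over $\vartheta$ in the coordinate range of $B$, $P\in\mathcal P_m$ with $\|P\|=1$, and $E\in\mathcal E_m$. Do this for each coordinate, and project the resulting vector onto $B$.

For large $j$ we have $m\ge m_0$, and $P_0$ has no zero in the window. Put

$$\delta=\|\tilde X-\theta^*-E_0/P_0\|,\qquad(P^*,E^*)=(P_0,E_0)/\|P_0\|.$$

The triple $(\theta^*,P^*,E^*)$ is feasible with residual at most $\delta$. The chosen triple therefore also has residual at most $\delta$:

$$P^*(\tilde X-\theta^*)=E^*+R^*,\qquad P(\tilde X-\vartheta)=E+R,\qquad\|R^*\|,\|R\|\le\delta.$$

Multiply the first equation by $P$ and the second by $P^*$, and subtract:

$$(\vartheta-\theta^*)PP^*-(PE^*-P^*E)=PR^*-P^*R.$$

Since $PE^*-P^*E\in\mathcal E_{2m}$, this gives $|\vartheta-\theta^*|\le2\delta/\nu_m\le2j\delta$.

By (4.1) and (4.2), summed over the window,

$$E\delta^2\le C\,2^{h_m}2^{-(1-\varepsilon')j}\le Cj\,2^{-(1-\varepsilon')j}.$$

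The m.s.e. is thus $O(j^32^{-(1-\varepsilon')j})$. Stage $j$ uses between $2^{j-1}$ and $2^j$ measurements. Reporting the estimate from the last completed stage proves the theorem. □

Since $L$ is Lipschitz, the expected loss error is $O(n^{-1/2+\varepsilon/2})$ as well. The m.s.e. exponent $1$ cannot be exceeded. With Gaussian noise, the losses $|\theta-t\mathbf e_1|^2$ on $B$ carry information $O(n)$ about $t$, so by [16] the m.s.e. averaged over $t$ is at least of order $1/n$.

Theorem 3 does not contradict the slower minimax bounds for convex or Lipschitz classes, because those bounds let the loss change with $n$. Its constants may grow exponentially or faster with $p$.

## V. Conclusion

For a fixed Lipschitz subanalytic loss with a unique minimizer on a ball, under the noise assumptions of Theorem 3, the attainable error exponent is arbitrarily close to $1/2$. Kinks, flat directions, nonconvexity, and dimension do not change it.

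For strongly convex subanalytic losses, outside a null set of tilts, two-measurement RDSA already collects enough information to approach this exponent. A signed average across its iterations extracts that information and has a centered normal limit. Proposition 1 shows that, with power-law perturbation sizes, no choice of linear gradient approximation within an iteration does the same.

It remains open whether the RDSA average works for every tilt, and how far its variance constant can be reduced.
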